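\documentclass[runningheads,a4paper,11pt]{llncs}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cX{\mathcal{X}}
\def\cZ{\mathcal{Z}}
\def\KL{D_{\mathrm{KL}}}
\def\Gen{\mathrm{Gen}}
\def\Priv{\mathrm{Priv}}
\def\Var{\mathrm{Var}}
\def\diag{\mathrm{diag}}
\def\sD{\mathsf{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On-Average KL-Privacy and Generalization beyond Gibbs Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On-Average KL-Privacy beyond Gibbs Distributions}
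\institute{}

\begin{document}
\maketitle

\begin{abstract}
Wang, Lei and Fienberg showed that the On-Average KL-Privacy loss of sampling from a Gibbs distribution is proportional to its generalization error. We extend this equivalence to mechanisms that trade empirical risk against an arbitrary penalty in place of Shannon entropy. If such a mechanism is $\epsilon$-differentially private per unit of sensitivity, its privacy loss is at most $\epsilon$ times its generalization error, on every hypothesis space and for every distribution. We give necessary and sufficient conditions for equivalence up to constant factors, and verify them for Laplace report-noisy-max and, with the best constants, for permute-and-flip. On finite hypothesis spaces we classify the mechanisms for which the identity is exact. Finally, we show that KL is the only possible choice: any divergence that is closed under post-processing and characterizes generalization up to constant factors gives the same on-average privacy loss as KL, up to constant factors.
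\keywords{differential privacy, generalization, stability, maximum entropy, private selection, data processing}
\end{abstract}

\section{Introduction}

A model that is fitted to sensitive records can reveal those records, and it can also overfit them. Differential privacy (DP) \cite{dmns} guards against both \cite{bassily}. Its guarantee, however, is set by the worst data set, and it does not improve when the learning problem at hand is easy.

Wang, Lei and Fienberg \cite{wlf} therefore looked for a weaker notion of privacy that is necessary as well as sufficient for generalization. They proposed On-Average KL-Privacy. Write $\Priv$ for this privacy loss and $\Gen$ for the expected generalization error. Their main theorem says that an algorithm sampling $h$ with density proportional to $\exp(-\gamma\sum_i\ell(z_i,h))\pi(h)$ satisfies
\begin{equation}\label{eq:wlf}
\Priv=\gamma\,\Gen .
\end{equation}
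The proof needs the log-density of the output to be the loss, up to terms that cancel in expectation. This fails for close relatives of the Gibbs distribution, such as reporting the best hypothesis after adding Laplace noise to the empirical losses. So we ask:
\begin{itemize}
\item For which mechanisms, and for which notions of privacy, is privacy equivalent to generalization?
\end{itemize}

We study algorithms that see the data through the cumulative loss of each hypothesis. We call one a \emph{generalized MaxEnt mechanism} if its output distribution minimizes the expected cumulative loss plus some penalty. Theorem~\ref{thm:main} shows that every such mechanism that is $\epsilon$-DP per unit of sensitivity obeys
$$\Priv\le\epsilon\,\Gen .$$
It also characterizes the two-sided bound $a\,\Gen\le\Priv\le b\,\Gen$, of which \eqref{eq:wlf} is the case $a=b$. Theorem~\ref{thm:noisy} proves the two-sided bound for the standard private selection mechanisms, with constants free of the sample size and of the number of hypotheses. Two converses follow. Theorem~\ref{thm:exact} finds all mechanisms that obey \eqref{eq:wlf} exactly, and Theorem~\ref{thm:unique} shows that no essentially different divergence can replace KL.

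\paragraph{Related work:}
Aminian et al.\ \cite{aminian} give several exact formulas for the generalization error of the Gibbs algorithm, some of which allow dependent data. These are the closest extensions of \eqref{eq:wlf}, and they too use the Gibbs form. Perlaza and Zou \cite{perlaza} express the error of general algorithms through differences of relative entropies, which are not privacy losses. Daunas et al.\ \cite{daunas} study $f$-divergence penalties. For general algorithms, KL stability implies generalization at a square-root rate \cite{bassily}. The converses in \cite{alabdulmohsin,ligett} assume generalization for all bounded losses or for adaptively chosen queries, whereas we assume it only for the training loss.

Our proofs borrow from two other areas. In online learning, Abernethy et al.\ \cite{alt,ajlmt} connect hazard rates, Hessians of potentials and differential privacy. In the analysis of Markov chains, Anari et al.\ \cite{anari} pass from a spectral bound to an entropy inequality through the concavity of a power transform, and Lemma~\ref{lem:curv} uses that idea. Theorem~\ref{thm:unique} is related to Chentsov's characterization of the Fisher metric \cite{chentsov}, and to the theorem of Jiao et al.\ \cite{jiao} that multiples of KL are the only Bregman divergences satisfying data processing on three or more points. Those results rest on exact invariance. Ours allows arbitrary constant factors, and assumes neither smoothness nor a convex potential.

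\section{Symbols and Notation}

Let $\cH$ be a measurable space of hypotheses. A \emph{score} is a measurable function $x:\cH\to\R$. We fix a set $\cX$ of scores that is closed under adding bounded scores. A \emph{mechanism} $M$ assigns to each $x\in\cX$ a distribution $M(x)$ on $\cH$, under which all scores in $\cX$ are integrable. When $\cH=\{1,\dots,m\}$ we have $\cX=\R^m$, and we view distributions as vectors.

A \emph{problem} of size $n$ consists of a data space $\cZ$, a distribution $\cD$ on it and a loss $\ell:\cZ\times\cH\to\R$ such that
$$x_Z:=-\sum_{i=1}^n\ell(z_i,\cdot)\in\cX\qquad\text{for all }Z\in\cZ^n .$$
The algorithm is $\cA(Z)=M(x_Z)$. Throughout, $Z\sim\cD^n$, and $Z'$ is $Z$ with $z_1$ replaced by an independent $z\sim\cD$. Losses may be unbounded. We require that the training and test losses be integrable and that the quantities we average be measurable. Both are automatic for finite $\cZ$, and our converses use only $|\cZ|=2$.

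We write $\E_Pv=\int v\,dP$, and
\begin{align*}
J(P,Q)&=\KL(P\|Q)+\KL(Q\|P),\\
B(x,y)&=\E_{M(x)}(x-y)-\E_{M(y)}(x-y),\\
\Lambda_c(P,v)&=c^{-1}\log\E_Pe^{cv}\qquad(c>0).
\end{align*}

\section{Main Results}

We begin with the two quantities to be compared.

\begin{defi}[On-Average KL-Privacy and Generalization \cite{wlf}]
\begin{align*}
\Priv&=\E\,\KL(\cA(Z)\|\cA(Z')),\\
\Gen&=\E\,\E_{h\sim\cA(Z)}\Big[\ell(z,h)-\frac1n\sum_{i=1}^n\ell(z_i,h)\Big].
\end{align*}
\end{defi}

The Gibbs distribution maximizes $\E_Px-\gamma^{-1}\KL(P\|\pi)$. We allow any penalty and any constraint, in the spirit of the generalized entropies of \cite{gd}.

\begin{defi}[Generalized MaxEnt Mechanism]
$M$ is a generalized MaxEnt mechanism if there are a set $\cP$ of distributions and a function $\Psi:\cP\to\R$ such that, for every $x\in\cX$, $M(x)$ attains
$$\Phi(x)=\max_{P\in\cP}\ \{\E_Px-\Psi(P)\}.$$
We call $\Phi$ the value function.
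\end{defi}

No convexity is assumed. The definition implies
\begin{equation}\label{eq:subgrad}
\Phi(y)\ge\Phi(x)+\E_{M(x)}(y-x)\qquad\text{for all }x,y\in\cX .
\end{equation}
Conversely, any $M$ and $\Phi$ satisfying \eqref{eq:subgrad} are of this form: take $\cP$ to be the range of $M$ and $\Psi(P)=\sup_y\{\E_Py-\Phi(y)\}$. In particular, the class is closed under mixtures. It contains regularized empirical risk minimization and variational inference over any family, whenever the optimum is attained.

\begin{defi}[DP per Unit of Sensitivity]\label{def:dp}
$M$ is $\epsilon$-DP per unit of sensitivity if
$$M(x+v)(E)\le e^{\epsilon\|v\|_\infty}M(x)(E)$$
for all $x\in\cX$, all bounded scores $v$ and all measurable $E\subseteq\cH$.
\end{defi}

This is the usual calibration of privacy to sensitivity, and it makes $\cA$ $\epsilon\Delta$-DP whenever the loss lies in $[0,\Delta]$. It appears as a stability condition in \cite{ajlmt}. For our converses we also need to say that a mechanism learns at all.

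\begin{defi}[Accuracy]
A mechanism on $\{1,\dots,m\}$ is accurate if $M(x)_i\to1$ whenever $x_i-\max_{j\ne i}x_j\to\infty$.
\end{defi}

\subsection{The equivalence for generalized MaxEnt mechanisms}

For $0<a\le b<\infty$, consider two conditions on the value function:
\begin{align}
\Phi(x+v)-\Phi(x)&\le\Lambda_b(M(x),v)&&\text{for all $x\in\cX$ and bounded $v$},\tag{$\mathrm U_b$}\\
\Phi(y)-\Phi(x)&\ge\Lambda_a(M(x),y-x)&&\text{for all $x,y\in\cX$}.\tag{$\mathrm L_a$}
\end{align}

\begin{thm}[On-Average KL-Privacy $\Leftrightarrow$ Generalization, for any penalty]\label{thm:main}
Let $M$ be a generalized MaxEnt mechanism, and fix any $n\ge1$. All problems below have size $n$.
\begin{enumerate}
\item[(i)] If $M$ is $\epsilon$-DP per unit of sensitivity, then $\Priv\le\epsilon\,\Gen$ for every problem. For losses in $[0,1]$,
$$2\,\Gen^2\le\Priv\le\epsilon\,\Gen .$$
\item[(ii)] $\Priv\le b\,\Gen$ for every problem if and only if $(\mathrm U_b)$ holds.
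\item[(iii)] If $(\mathrm L_a)$ holds, then $a\,\Gen\le\Priv$ for every problem.
\item[(iv)] If $\cH$ is finite and $M$ is accurate, then $a\,\Gen\le\Priv\le b\,\Gen$ for every problem if and only if $(\mathrm L_a)$ and $(\mathrm U_b)$ both hold.
\end{enumerate}
\end{thm}

The proof is in the Appendix. The reason for (i) is that the derivative of $x\mapsto\log M(x)$ is self-adjoint on $L^2(M(x))$. DP bounds this operator in the supremum norm. It therefore bounds its eigenvalues, and by self-adjointness its quadratic form.

\begin{remark}[Gibbs distributions]
If $M(x)\propto e^{\gamma x}\pi$, with $\pi$ proper or improper, then $\Phi(x)=\gamma^{-1}\log\int e^{\gamma x}d\pi$. Both $(\mathrm U_\gamma)$ and $(\mathrm L_\gamma)$ hold with equality, and we recover \eqref{eq:wlf}.
\end{remark}

\begin{remark}[Comparing to the worst case]
Part (i) implies $\Gen\le\epsilon/2$ for losses in $[0,1]$. So $\epsilon\,\Gen$ never exceeds the usual bound $\epsilon^2/2$ on the KL-divergence of an $\epsilon$-DP algorithm, and unlike that bound it vanishes with the generalization error.

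The factor $\epsilon$ is the best possible. On two hypotheses, let $\Psi(P)=\KL(P\|\mathrm{uniform})/\gamma$ with the constraint $|P_1-\frac12|\le\eta$. This mechanism is $(1+2\eta)\gamma$-DP per unit of sensitivity. For small losses the constraint is inactive, and $\Priv=\gamma\,\Gen$.
\end{remark}

\begin{remark}[Both hypotheses of (i) are needed]
Let $K\ne0$ be a skew-symmetric $3\times3$ matrix with zero row sums, and let $M(x)_i\propto e^{(Kx)_i}$. Then Definition~\ref{def:dp} holds for some $\epsilon$. But if $Kv\ne0$, then $J(M(tv),M(0))$ has order $t^2$ as $t\to0$, while $B(tv,0)=O(t^3)$. By Lemma~\ref{lem:pair}, no bound $\Priv\le b\,\Gen$ holds.

Next, report the better of two hypotheses with probability $3/4$. This is a generalized MaxEnt mechanism, and it is $(\log3)$-DP, though not per unit of sensitivity. Multiplying the loss by $t>0$ multiplies $\Gen$ by $t$ and leaves $\Priv$ unchanged.
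\end{remark}

\subsection{Report-noisy-max and permute-and-flip}

Let $\xi$ be an integrable random vector in $\R^m$, $m\ge2$. \emph{Report-noisy-max} outputs $I=\arg\max_i(x_i+\xi_i)$, with ties going to the smallest index. It is accurate, and it satisfies \eqref{eq:subgrad} with $\Phi(x)=\E\max_i(x_i+\xi_i)$, as is well known \cite{hs}. Independent Gumbel noise gives the Gibbs distribution. Independent exponential noise gives the permute-and-flip mechanism \cite{mckenna,ding}.

\begin{thm}[Private selection]\label{thm:noisy}
Let $M$ be report-noisy-max.
\begin{enumerate}
\item[(i)] Let the noise have any joint law. If $\Priv\le b\,\Gen$ for all problems of some size $n$, then $M$ is $2b$-DP per unit of sensitivity.
\item[(ii)] Let the $\xi_i$ be independent, with densities $f_i$ and distribution functions $F_i$ such that $\kappa F_i(1-F_i)\le f_i\le\lambda(1-F_i)$, where $\kappa,\lambda>0$. Then for every problem,
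$$\frac\kappa2\,\Gen\le\Priv\le2\lambda\,\Gen .$$
\item[(iii)] Let the $\xi_i$ be independent exponentials of rate $\gamma$. Then for every problem,
$$\gamma\,\Gen\le\Priv\le2\gamma\,\Gen ,$$
and neither constant can be improved.
\end{enumerate}
\end{thm}

Laplace and logistic noise of scale $1/\gamma$ satisfy (ii) with $\kappa=\lambda=\gamma$. By (i) and Theorem~\ref{thm:main}, generalization of report-noisy-max implies On-Average KL-Privacy at a linear rate \emph{if and only if} the mechanism is DP per unit of sensitivity.

The proofs of (ii) and (iii) establish $(\mathrm L_a)$ and $(\mathrm U_b)$ with the stated constants. The next lemma carries them over to infinite hypothesis spaces.

\begin{lem}[Closure under model selection]
Let $M_1,\dots,M_k$ be generalized MaxEnt mechanisms on $\cH$, and let $M_0$ be one on $\{1,\dots,k\}$. Suppose that their value functions $\Phi_0,\dots,\Phi_k$ all satisfy $(\mathrm L_a)$ and $(\mathrm U_b)$. Let $M(x)$ draw $j\sim M_0(\Phi_1(x),\dots,\Phi_k(x))$ and output $h\sim M_j(x)$. Then $M$ is a generalized MaxEnt mechanism satisfying $(\mathrm L_a)$ and $(\mathrm U_b)$.
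\end{lem}
\begin{proof}
Put $\Phi=\Phi_0(\Phi_1,\dots,\Phi_k)$, and let $w$ be the law of $j$ at $x$. Applying $(\mathrm U_b)$ at both levels gives
$$e^{b(\Phi(x+v)-\Phi(x))}\le\sum_jw_je^{b(\Phi_j(x+v)-\Phi_j(x))}\le\sum_jw_j\E_{M_j(x)}e^{bv}=\E_{M(x)}e^{bv}.$$
Applying $(\mathrm L_a)$ or \eqref{eq:subgrad} at both levels proves those inequalities in the same way.\qed
\end{proof}

For instance, select a model by permute-and-flip of rate $1$ on the log marginal likelihoods, and then sample its posterior. For the log loss this obeys $\Gen\le\Priv\le2\,\Gen$, whatever the number and dimensions of the models.

\subsection{When the identity is exact}

Constant factors cannot be avoided in these results. The next theorem applies to all mechanisms, with or without a penalty.

\begin{thm}[Exact equivalence]\label{thm:exact}
Let $M$ be a mechanism on a finite $\cH$, and fix $\gamma>0$ and $n\ge1$. Then $\Priv=\gamma\,\Gen$ for all problems of size $n$ if and only if the following holds. There are a distribution $\pi$ with support $T$, a subspace $V\subseteq\{u\in\R^T:\sum_iu_i=0\}$ and a skew-symmetric linear map $K:V\to V$ such that, for each $x$, the distribution $p=M(x)$ lies in $\pi+V$, is positive on $T$ and solves
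\begin{equation}\label{eq:exact}
\Pi_V\big(\log(p/\pi)-\gamma x\big)=K(p-\pi).
\end{equation}
Here vectors are restricted to $T$, and $\Pi_V$ is the orthogonal projection onto $V$.

If such an $M$ is a generalized MaxEnt mechanism, then $K=0$, so $M(x)$ maximizes $\gamma\E_px-\KL(p\|\pi)$ subject to $p\in\pi+V$. If it is also accurate, then $M(x)\propto e^{\gamma x}\pi$.
\end{thm}

So among accurate generalized MaxEnt mechanisms, \eqref{eq:wlf} holds for Gibbs distributions and for nothing else.

\section{Other On-Average Notions of Privacy}

A mechanism that fails the conditions of Theorem~\ref{thm:main} might seem to call for a different notion of privacy. We show that changing the divergence does not help, provided that it is closed under post-processing.

\begin{defi}[Privacy Measure]
A privacy measure assigns a number $\sD(P\|Q)\in[0,\infty]$ to each pair of distributions on a common finite set, and does not increase when the same Markov kernel between finite sets is applied to both. Its on-average privacy loss is $\Priv_\sD=\E\,\sD(\cA(Z)\|\cA(Z'))$.
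\end{defi}

We assume no continuity, convexity or composition property.

\begin{thm}[Uniqueness of KL]\label{thm:unique}
Let $\sD$ be a privacy measure and $0<a\le b<\infty$. Suppose that for each $m\ge2$ some accurate mechanism $M_m$ on $m$ hypotheses obeys
$$a\,\Gen\le\Priv_\sD\le b\,\Gen$$
for all problems of some size $n_m$. Then there are $c\in(0,\infty)$, and $C$ depending only on $b/a$, such that for all $P,Q$,
$$\frac cC\,J(P,Q)\le\sD(P\|Q)+\sD(Q\|P)\le Cc\,J(P,Q).$$
Hence $(c/C)\Priv\le\Priv_\sD\le Cc\,\Priv$ for every algorithm with finitely many outputs.
\end{thm}

This rules out total variation, Hellinger distance and R\'enyi divergences of order below $1$, since they can be finite when $J=\infty$. It also rules out R\'enyi divergences of order above $1$ and the max-divergence that defines DP. Their ratio to $J$ is unbounded on the pairs $(\mathrm{Bernoulli}(\eta),\mathrm{Bernoulli}(\eta^2))$ as $\eta\to0$. Combining Theorems~\ref{thm:unique} and~\ref{thm:main}(iv) gives the following.

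\begin{cor}
For each $m\ge2$, let $M_m$ be an accurate generalized MaxEnt mechanism on $m$ hypotheses. The following are equivalent, where all constants are independent of $m$ and of the problem.
\begin{enumerate}
\item For some privacy measure $\sD$, $\Priv_\sD$ is within constant factors of $\Gen$.
\item $\Priv$ is within constant factors of $\Gen$.
\item $(\mathrm L_a)$ and $(\mathrm U_b)$ hold for some $0<a\le b<\infty$.
\end{enumerate}
\end{cor}

\section{Examples}\label{sec:examples}

Our first example has two hypotheses. Let $p(t)$ be the probability of choosing the first when the score is $(t,0)$. For two such scores with $p(t)\ne p(t')$,
$$\frac JB=\frac{\mathrm{logit}\,p(t)-\mathrm{logit}\,p(t')}{t-t'} .$$
For permute-and-flip, $p(t)=e^{\gamma t}/2$ when $t\le0$. The slope of the logit is $\gamma/(1-p(t))$, which tends to $\gamma$ as $t\to-\infty$ and to $2\gamma$ as $t\uparrow0$. By Lemma~\ref{lem:pair}, both constants in Theorem~\ref{thm:noisy}(iii) are sharp, for every $n$. For Gaussian noise the slope is unbounded, so no bound $\Priv\le b\,\Gen$ holds for all losses.

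Our second example is selection among $m$ hypotheses with losses in $[0,1]$. The maximal inequality for sub-Gaussian variables gives $\Gen\le\sqrt{\log m/(2n)}$ for any algorithm. So every mechanism in Theorem~\ref{thm:main}(i) satisfies
$$\Priv\le\epsilon\sqrt{\log m/(2n)}$$
for every distribution. With the noise level held fixed, the average privacy loss tends to zero as $n$ grows, although the DP guarantee stays at $\epsilon$.

\section{Conclusion}

The equivalence of On-Average KL-Privacy and generalization does not depend on the Gibbs form. Generalization implies privacy at a linear rate for every generalized MaxEnt mechanism that is DP per unit of sensitivity, and the two quantities agree up to small constants for Laplace report-noisy-max and permute-and-flip. Closure under post-processing then singles out KL. Our results concern expectations, and algorithms that depend on the data through the cumulative loss. The converses use all bounded losses, and we leave open what happens for restricted classes such as convex losses.

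\appendix
\section{Proofs of technical results}

We first prove three lemmas. Given a nonnegative divergence $\sD$, write $S(P,Q)=\sD(P\|Q)+\sD(Q\|P)$, so that $S=J$ for KL. The first identity below is the standard replace-one formula \cite{ssss}.

\begin{lem}[Reduction to pairs]\label{lem:pair}
For every mechanism and problem,
$$\Gen=\tfrac12\E B(x_Z,x_{Z'}),\qquad\Priv_\sD=\tfrac12\E S(\cA(Z),\cA(Z')).$$
Fix $n$. If $\Priv_\sD\le b\,\Gen$ for all problems of size $n$, then $S(M(x),M(y))\le bB(x,y)$ whenever $y-x$ is bounded. If in addition $a\,\Gen\le\Priv_\sD$ for these problems, then $aB(x,y)\le S(M(x),M(y))$ for these pairs.
\end{lem}
\begin{proof}
The algorithm is symmetric in the data, and $x_Z-x_{Z'}=\ell(z,\cdot)-\ell(z_1,\cdot)$. So $\Gen=\E\,\E_{\cA(Z)}(x_Z-x_{Z'})$. Both identities now follow because $(Z,Z')$ is exchangeable.

Let $v=y-x$ and $\cZ=\{0,1\}$. Put $\ell(0,\cdot)=-x/n$, $\ell(1,\cdot)=-x/n-v$ and $\cD=\mathrm{Bernoulli}(\eta)$. Taking $\eta=0$ shows that $\sD(M(x)\|M(x))=0$ for every $x$. For $\eta\in(0,1)$ and $N\sim\mathrm{Binomial}(n-1,\eta)$ we then have
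\begin{align*}
\Gen&=\eta(1-\eta)\,\E B\big(x+Nv,\ x+(N+1)v\big),\\
\Priv_\sD&=\eta(1-\eta)\,\E S\big(M(x+Nv),\ M(x+(N+1)v)\big).
\end{align*}
The upper bound forces all $n$ values of $S$ here to be finite. Divide by $\eta$ and let $\eta\to0$.\qed
\end{proof}

\begin{lem}[Curvature]\label{lem:curv}
Let $\phi:\R^m\to\R$ have a locally Lipschitz gradient $p(u)$ that is a probability vector for each $u$. Let $H(u)$ be its Hessian, which exists and is symmetric almost everywhere. Put $\Sigma(u)=\diag(p)-pp^\top$, and let $c>0$.
\begin{enumerate}
\item[(a)] If $H\preceq c\Sigma$ almost everywhere, then $\phi(u+v)-\phi(u)\le\Lambda_c(p(u),v)$ for all $u,v$. If $H\succeq c\Sigma$ almost everywhere, the reverse inequality holds.
\item[(b)] If $p(u)$ is positive and the eigenvalues of $A=\diag(p)^{-1}H$ are at most $c$, then $H\preceq c\Sigma$ at $u$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) For $w\in(0,\infty)^m$ put $\Gamma(w)=\exp\big(c\,\phi(u+c^{-1}\log w)\big)$. Its gradient is locally Lipschitz, and almost everywhere
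$$\partial_i\Gamma=\frac{\Gamma p_i}{w_i},\qquad\partial_i\partial_j\Gamma=\frac{\Gamma}{w_iw_j}\Big(\frac{H_{ij}}c-\Sigma_{ij}\Big),$$
with $p,H,\Sigma$ evaluated at $u+c^{-1}\log w$. So $\Gamma$ is concave in the first case and convex in the second. Its tangent plane at $\mathbf1$ is $w\mapsto\Gamma(\mathbf1)\sum_ip_i(u)w_i$. Compare $\Gamma$ with this plane at $w=e^{cv}$.

(b) The operator $A$ is self-adjoint on $L^2(p)$. Also $H\mathbf1=0$, because $\sum_ip_i=1$. For $\bar v=v-(\E_pv)\mathbf1$ we get
$v^\top Hv=\ip{\bar v}{A\bar v}_{L^2(p)}\le c\,\E_p\bar v^2=c\,v^\top\Sigma v$.\qed
\end{proof}

\begin{lem}[Range]\label{lem:onto}
Let $M$ be an accurate and continuous mechanism on $\{1,\dots,m\}$ with $B\ge0$. Then every positive distribution $p$ equals $M(x)$ for some $x$.
\end{lem}
\begin{proof}
Let $\eta=\frac12\min_ip_i$, and choose $t>0$ with $M(te_i)_i\ge1-\eta$ for all $i$. Given $x$, let $x_i$ be its largest coordinate and $r=x_i-\min_jx_j$. From $B(x,te_i)\ge0$ we obtain
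$$\ip{M(x)}x\ge\ip{M(te_i)}x-t\ge x_i-\eta r-t .$$
Since $\ip px\le x_i-2\eta r$, it follows that $\ip{M(x)-p}x\ge\eta r-t$. Thus $x\mapsto M(x)-p$ is a continuous vector field on $\{\sum_jx_j=0\}$ that points outward on a large sphere. By Brouwer's theorem it has a zero.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
We use the Donsker--Varadhan formula: $\KL(Q\|P)/c$ is the supremum of $\E_Qv-\Lambda_c(P,v)$ over bounded $v$. It also bounds this expression for every $Q$-integrable $v$.

For $Q\in\cP$ define the suboptimality $d(Q;x)=\Phi(x)-\E_Qx+\Psi(Q)$. If $P=M(x)$ and $Q=M(y)$, then
\begin{equation}\label{eq:split}
d(Q;x)+d(P;y)=B(x,y).
\end{equation}

\emph{Step 1: $(\mathrm U_b)$ and $(\mathrm L_a)$ are sufficient.}
Assume $(\mathrm U_b)$. For bounded $v$,
$$\E_Q(x+v)-\Psi(Q)\le\Phi(x+v)\le\Phi(x)+\Lambda_b(P,v).$$
So $d(Q;x)\ge\E_Qv-\Lambda_b(P,v)$, and taking the supremum gives $d(Q;x)\ge\KL(Q\|P)/b$. Exchanging $x$ and $y$ and using \eqref{eq:split}, we get $J(P,Q)\le bB(x,y)$.

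Assume instead $(\mathrm L_a)$, and put $v=y-x$. Then
$$d(Q;x)=\E_Qv-(\Phi(y)-\Phi(x))\le\E_Qv-\Lambda_a(P,v)\le\KL(Q\|P)/a ,$$
so $aB(x,y)\le J(P,Q)$. By Lemma~\ref{lem:pair}, this proves (iii) and the ``if'' parts of (ii) and (iv).

\emph{Step 2: deriving $(\mathrm U_b)$.}
We show that $(\mathrm U_b)$ follows from either of these assumptions:
\begin{enumerate}
\item[(A)] $M$ is $b$-DP per unit of sensitivity;
\item[(B)] $J(M(x),M(y))\le bB(x,y)$ whenever $y-x$ is bounded.
\end{enumerate}
Both sides of $(\mathrm U_b)$ are $1$-Lipschitz in $v$ for the supremum norm, so it suffices to treat simple $v$. Fix $x$ and a measurable partition $E_1,\dots,E_m$ of $\cH$. For $u\in\R^m$ put
$$x_u=x+\sum_ku_k\mathbf1_{E_k},\qquad\phi(u)=\Phi(x_u),\qquad p_k(u)=M(x_u)(E_k).$$
By \eqref{eq:subgrad}, $\phi$ is convex and $p(u)$ is a subgradient at $u$.

Under (A), each $p_k$ either vanishes identically or has a logarithm that is $b$-Lipschitz for $\|\cdot\|_\infty$. Under (B), data processing gives
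\begin{equation}\label{eq:coarse}
J(p(u),p(u'))\le b\,\ip{p(u)-p(u')}{u-u'}.
\end{equation}
So the support of $p(u)$ does not depend on $u$, and Pinsker's inequality gives $\|p(u)-p(u')\|_1\le b\|u-u'\|_\infty$.

In both cases $p$ is locally Lipschitz, so $\phi$ is differentiable with gradient $p$. It does not depend on coordinates with $p_k\equiv0$. We discard these and assume that $p$ is positive.

Take a point where $H$ exists and is symmetric, and let $Av=\theta v$ with $v\ne0$, where $A=\diag(p)^{-1}H$. The vector $Av$ is the derivative of $\log p$ in the direction $v$. Under (A) this gives $\|Av\|_\infty\le b\|v\|_\infty$, so $\theta\le b$. Under (B), put $u'=u+tv$ in \eqref{eq:coarse}, divide by $t^2$ and let $t\to0$. This gives $\theta^2\E_pv^2\le b\theta\,\E_pv^2$, so again $\theta\le b$. Lemma~\ref{lem:curv} now yields $(\mathrm U_b)$.

Case (B) and Lemma~\ref{lem:pair} complete (ii). Case (A) and Step~1 give $\Priv\le\epsilon\,\Gen$ in (i). For losses in $[0,1]$, the inequalities of Pinsker and Jensen give the known bound
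$$|\Gen|=\big|\E\big[\E_{\cA(Z)}\ell(z,\cdot)-\E_{\cA(Z')}\ell(z,\cdot)\big]\big|\le\E\|\cA(Z)-\cA(Z')\|_{\mathrm{TV}}\le\sqrt{\Priv/2}.$$

\emph{Step 3: deriving $(\mathrm L_a)$ in (iv).}
Lemma~\ref{lem:pair} gives $aB\le J\le bB$ for all pairs. As in Step~2, $M$ is continuous and has constant support. By Lemma~\ref{lem:onto}, its range is exactly the set of positive distributions.

Fix $x$ and $v$. Let $P=M(x)$ and $Q\propto Pe^{av}$. Write $P_t=P+t(Q-P)$, and choose $x_t$ with $M(x_t)=P_t$. For $0\le s<t\le1$, the optimality of $P_t$ for $x_t$ gives
\begin{align*}
d(P_t;x)-d(P_s;x)&\le\ip{P_t-P_s}{x_t-x}=\frac{t-s}t\,B(x_t,x)\\
&\le\frac{t-s}{at}\,J(P_t,P)=\frac{t-s}a\,\ip{Q-P}{\log(P_t/P)}.
\end{align*}
The last inner product is $\frac d{dt}\KL(P_t\|P)$, and $d(P;x)=0$. Summing over finer and finer partitions of $[0,1]$ gives $d(Q;x)\le\KL(Q\|P)/a$. Therefore
$$\Phi(x+v)-\Phi(x)\ge\E_Qv-d(Q;x)\ge\E_Qv-\KL(Q\|P)/a=\Lambda_a(P,v).$$
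Together with (ii), this completes (iv).\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:noisy}]
(i) For $t>0$ let $p=M(x)_i$ and $p'=M(x+te_i)_i\ge p$. Apply Lemma~\ref{lem:pair}, and then data processing to the event $\{I=i\}$. Either $p=p'$, or both lie in $(0,1)$ and
$$(p'-p)(\mathrm{logit}\,p'-\mathrm{logit}\,p)\le bt\,(p'-p).$$
In either case $p'\le e^{bt}p$. If $i$ wins at $x+v$, then with the same noise it wins at $x+2\|v\|_\infty e_i$. Hence $M(x+v)_i\le e^{2b\|v\|_\infty}M(x)_i$. For smooth potentials, this passage from one coordinate to all of them appears in \cite{ajlmt}.

(ii) We first repeat the standard hazard rate argument \cite{alt,ajlmt}. The upper bound on $f_i$ gives $1-F_i(t-s)\le e^{\lambda s}(1-F_i(t))$ for $s\ge0$. Since
$$M(x)_i=\E\Big[1-F_i\Big(\max_{j\ne i}(x_j+\xi_j)-x_i\Big)\Big],$$
$M$ is $2\lambda$-DP per unit of sensitivity. Theorem~\ref{thm:main} gives the upper bound and $(\mathrm U_{2\lambda})$.

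For the lower bound, write $M(x)_i=\int f_i(t-x_i)\prod_{k\ne i}F_k(t-x_k)\,dt$. The densities are bounded. So dominated convergence gives $\partial_jM(x)_i=-w_{ij}$ for $j\ne i$, where
$$w_{ij}=\int f_i(t-x_i)f_j(t-x_j)\prod_{k\ne i,j}F_k(t-x_k)\,dt .$$
These derivatives are continuous in $x$, because translation is continuous in $L^2$. Also $M$ is unchanged by adding a constant to $x$. Hence $M=\nabla\Phi$ is continuously differentiable, $\partial_iM(x)_i=\sum_{j\ne i}w_{ij}$, and
\begin{equation}\label{eq:hess}
v^\top Hv=\sum_{i<j}w_{ij}(v_i-v_j)^2,\qquad v^\top\Sigma v=\Var(v_I).
\end{equation}
The Efron--Stein inequality states that $\Var(v_I)\le\sum_i\E\,\Var(v_I\mid\xi_{-i})$. Given $\xi_{-i}$, let $j$ be the best of the other indices and $t$ its noisy score. Then $I=j$ with probability $F_i(t-x_i)$, and $I=i$ otherwise. So
$$\Var(v_I\mid\xi_{-i})=(v_i-v_j)^2\,[F_i(1-F_i)](t-x_i)\le\kappa^{-1}(v_i-v_j)^2f_i(t-x_i).$$
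The pair $(j,t)$ has density $f_j(t-x_j)\prod_{k\ne i,j}F_k(t-x_k)$. Integrating and summing over $i$ gives $\Var(v_I)\le(2/\kappa)\,v^\top Hv$. By Lemma~\ref{lem:curv}, $(\mathrm L_{\kappa/2})$ holds, and Theorem~\ref{thm:main}(iii) applies.

(iii) The upper bound is (ii) with $\kappa=\lambda=\gamma$, and sharpness was shown in Section~\ref{sec:examples}. By rescaling, take $\gamma=1$. By Lemma~\ref{lem:curv} and Theorem~\ref{thm:main}(iii), it suffices to prove $H\succeq\Sigma$ for almost every $x$. After shifting and relabeling, we may assume $x_1=0>x_k$ for all $k\ge2$.

Put $q_i=e^{x_i}$. The variables $T_i=e^{-x_i-\xi_i}$ are independent and uniform on $[0,1/q_i]$, and $I$ is the index of their minimum $T$. For $s\in[0,1)$ define
$$G(s)=\P(T>s)=\prod_i(1-q_is),\qquad h_i(s)=\frac{q_i}{1-q_is},\qquad h=\sum_ih_i .$$
Then $G'=-hG$, and $(I,T)$ has density $h_i(s)G(s)$. The substitution $s=e^{-t}$ gives $w_{ij}=\int_0^1s\,h_ih_jG\,ds$. Let
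$$U(s)=\E[v_I\mid T>s],\qquad V(s)=\sum_ih_i(s)(v_i-U(s))^2 .$$
From $(GU)'=-G\sum_ih_iv_i$ we get $U'=-\sum_ih_i(v_i-U)$. Direct computation then gives
\begin{align}
\frac d{ds}\big[G(s)\Var(v_I\mid T>s)\big]&=-GV,\label{eq:b1}\\
\sum_{i<j}h_ih_j(v_i-v_j)^2&=hV-(U')^2,\label{eq:b2}\\
V'&=\sum_ih_i'(v_i-U)^2+2(U')^2.\label{eq:b3}
\end{align}
By \eqref{eq:b1}, $\Var(v_I)=\int_0^1GV\,ds$.

As $s\uparrow1$, $G(s)$ has exact order $1-s$, while $\P(I\ne1,T>s)=O((1-s)^2)$. So $U(s)\to v_1$. Moreover $h_1G$ is bounded and $h_iG\to0$ for $i\ne1$, so $GV\to0$. Integration by parts therefore has no boundary term, and $\int_0^1s\,hGV\,ds=\int_0^1G(V+sV')\,ds$. With \eqref{eq:hess}, \eqref{eq:b2} and \eqref{eq:b3} this yields
$$v^\top Hv=\Var(v_I)+\int_0^1sG\Big[\sum_ih_i'(v_i-U)^2+(U')^2\Big]ds .$$
The integral is nonnegative, since $h_i'=h_i^2$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:exact}]
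Suppose that $p,q\in\pi+V$ solve \eqref{eq:exact} for $x$ and $y$ respectively. Subtract the equations and pair them with $p-q\in V$. As $K$ is skew-symmetric, $J(p,q)=\gamma\ip{p-q}{x-y}$. By Lemma~\ref{lem:pair} this proves sufficiency. Taking $x=y$ shows that \eqref{eq:exact} has at most one solution.

Conversely, Lemma~\ref{lem:pair} gives $J=\gamma B<\infty$ for all pairs. So every $M(x)$ has the same support $T$ as $\pi:=M(0)$. Let $\alpha(x)=M(x)-\pi$, let $V$ be the span of these vectors, and put $\beta(x)=\Pi_V(\log(M(x)/\pi)-\gamma x)$. The identity $J=\gamma B$ reads
$$\ip{\alpha(x)-\alpha(y)}{\beta(x)-\beta(y)}=0 .$$
Taking $y=0$ gives $\ip{\alpha(x)}{\beta(x)}=0$, and hence $\ip{\alpha(x)}{\beta(y)}=-\ip{\alpha(y)}{\beta(x)}$. If $\sum_kc_k\alpha(y_k)=0$, it follows that $\sum_kc_k\beta(y_k)$ is orthogonal to every $\alpha(x)$, and so is zero. Thus $K\alpha(x)=\beta(x)$ defines a linear map on $V$. It is skew-symmetric, and \eqref{eq:exact} holds.

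Now let $M$ be a generalized MaxEnt mechanism. By uniqueness, each $p\in\pi+V$ that is positive on $T$ equals $M(X(p))$, where $X(p)=\gamma^{-1}(\log(p/\pi)-K(p-\pi))$, extended by zero outside $T$. Optimality gives $\Psi(q)\ge\Psi(p)+\ip{X(p)}{q-p}$ for any two such distributions. Since $X$ is continuous, $\Pi_VX$ is the gradient of $\Psi$ on this relatively open set. The field $\Pi_V\log(p/\pi)$ is also a gradient, so $K(p-\pi)$ is one. Hence $K$ is symmetric, and $K=0$. Equation \eqref{eq:exact} is then the first-order condition of the stated concave maximization. If $M$ is accurate, $\pi+V$ contains all point masses, so the constraint is vacuous.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:unique}]
The symbols $\asymp$ and $\lesssim$ hide factors depending only on $b/a$. By Lemma~\ref{lem:pair},
\begin{equation}\label{eq:sandwich}
aB(x,y)\le S(M_m(x),M_m(y))\le bB(x,y)
\end{equation}
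for all $m,x,y$. In particular $B\ge0$.

Call a pair $\cE=(P,Q)$ an experiment, and call it positive if $P$ and $Q$ are. Write $\cE^+=\cE$ and $\cE^-=(Q,P)$. Then $S(\cE^-)=S(\cE)$, and $S$ does not increase under post-processing. Let $\cR_\delta$ be randomized response, that is, the pair of Bernoulli distributions with means $(1\pm\delta)/2$. The function $s(\delta)=S(\cR_\delta)$ is nondecreasing.

\emph{Step 1: $s(\delta)>0$ for $\delta>0$.}
Let $q(t)=M_2((t,0))_1$. This function is nondecreasing because $B\ge0$, and it has limits $0$ and $1$ by accuracy. By \eqref{eq:sandwich}, $S$ is positive on the Bernoulli pair given by any two distinct values of $q$.

We claim that the values of $q$ have an accumulation point in $(0,1)$. If not, let $t_0=\sup\{t:q(t)<1/2\}$. Then $q$ equals a constant $q_-<1/2$ just to the left of $t_0$, and a constant $q_+\ge1/2$ just to the right. Letting both scores approach $(t_0,0)$ in the upper bound of \eqref{eq:sandwich} shows that $S$ vanishes on this pair, a contradiction.

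So for any $\delta>0$ there are two distinct values $\bar q\pm r$ of $q$ with $\bar q\pm r/\delta\in[0,1]$. This pair is obtained from $\cR_\delta$ by mapping its two outcomes to Bernoulli variables with means $\bar q\pm r/\delta$. Hence $s(\delta)>0$.

\emph{Step 2: two identities.}
Suppose $P(E)-Q(E)=\tau>0$. Report $1$ with probability $\frac12+\frac12\mathbf1_E-\frac14(P(E)+Q(E))$. This turns $(P,Q)$ into $\cR_{\tau/2}$. Therefore
$$s\big(\tfrac12\|M_m(x)-M_m(y)\|_{\mathrm{TV}}\big)\le bB(x,y)\le2b\|x-y\|_\infty,$$
and $M_m$ is continuous by Step~1. By Lemma~\ref{lem:onto}, we can choose for each positive $p$ a score $X(p)$ with $M_m(X(p))=p$. Then \eqref{eq:sandwich} becomes
$$S(p,q)\asymp b\,W(p,q),\qquad W(p,q):=\ip{p-q}{X(p)-X(q)}.$$

Let $p^k=p+\frac kN(q-p)$. Telescoping gives $W(p,q)=N\sum_{k=0}^{N-1}W(p^k,p^{k+1})$, so
\begin{equation}\label{eq:segment}
S(p,q)\asymp N\sum_{k=0}^{N-1}S(p^k,p^{k+1}).
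\end{equation}
Next let $p_\sigma=\bar p+\sum_{j=1}^N\sigma_ju_j$ be positive distributions, indexed by a uniform $\sigma\in\{\pm1\}^N$. Let $\sigma^j$ be $\sigma$ with its $j$th sign reversed. Then
$$\E_\sigma W(p_\sigma,p_{-\sigma})=4\sum_j\E_\sigma\big[\sigma_j\ip{u_j}{X(p_\sigma)}\big]=\sum_j\E_\sigma W(p_\sigma,p_{\sigma^j}).$$

For positive weights summing to one, let $\bigoplus_jw_j\cE_j$ be the experiment that draws $j$ with probability $w_j$ and reveals both $j$ and the outcome of $\cE_j$. Let $w\cE$ reveal the outcome of $\cE$ with probability $w$, and a blank symbol otherwise. Given positive $\cE_j$, apply the last identity with $(p_\sigma,p_{-\sigma})=\bigoplus_jw_j\cE_j^{\sigma_j}$. The distributions $p_\sigma$ and $p_{\sigma^j}$ agree outside block $j$, so this pair and $w_j\cE_j^{\sigma_j}$ are post-processings of each other. Thus
\begin{equation}\label{eq:cube}
\E_\sigma S\Big(\bigoplus_jw_j\cE_j^{\sigma_j}\Big)\asymp\sum_jS(w_j\cE_j).
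\end{equation}

\emph{Step 3: $S$ is comparable to a sum over outcomes.}
The experiments $\cR_\delta^+$ and $\cR_\delta^-$ differ only by relabeling. So \eqref{eq:cube}, with $N$ equal blocks $\cR_\delta$, gives $s(\delta)\asymp N\,S(\frac1N\cR_\delta)$ for $0\le\delta<1$. Since $S(w\cR_\delta)$ is nondecreasing in $w$, it follows that
\begin{equation}\label{eq:erase}
S(w\cR_\delta)\asymp w\,s(\delta)\qquad(0<w\le1).
\end{equation}
Let $\cE=(p,q)$ be positive, and put $\cE^*=\frac12\cE^+\oplus\frac12\cE^-$. With two equal blocks $\cE$, \eqref{eq:cube} gives
$$S(\cE)+S(\cE^*)\lesssim S(\tfrac12\cE)\le\min\{S(\cE),S(\cE^*)\},$$
where the last step holds because $\frac12\cE$ is a post-processing of both experiments. Hence $S(\cE)\asymp S(\cE^*)$.

Grouping the two copies of each outcome $i$ shows that $\cE^*$ is a relabeling of $\bigoplus_iw_i\cR_{\delta_i}$, where
$$w_i=\frac{p_i+q_i}2,\qquad\delta_i=\frac{|p_i-q_i|}{p_i+q_i}.$$
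By \eqref{eq:cube} and \eqref{eq:erase},
\begin{equation}\label{eq:fdiv}
S(p,q)\asymp\sum_iw_i\,s(\delta_i).
\end{equation}

\emph{Step 4: identifying $S$.}
Let $c=s(1/2)$. It is positive by Step~1 and finite by Step~2. Apply \eqref{eq:segment} to $\cR_{1/2}$, and \eqref{eq:fdiv} to each piece. In every piece $w_i\in[\frac14,\frac34]$, so $\delta_i=1/(4Nw_i)\in[\frac1{3N},\frac1N]$. Hence
$$N^2s\big(\tfrac1{3N}\big)\lesssim c\lesssim N^2s\big(\tfrac1N\big)\qquad\text{for all }N\ge1 .$$
By monotonicity, $s(\delta)\asymp c\,\delta^2$ for $0\le\delta\le1/3$.

Now take any positive $p,q$. For large $N$, every piece in \eqref{eq:segment} has all $\delta_i\le1/3$. So \eqref{eq:fdiv} gives
$$S(p,q)\asymp\frac cN\sum_{k=0}^{N-1}\sum_i\frac{(q_i-p_i)^2}{(p^k_i+p^{k+1}_i)/2}.$$
As $N\to\infty$, the right side converges to
$$c\sum_i\int_0^1\frac{(q_i-p_i)^2}{p_i+t(q_i-p_i)}\,dt=c\,J(p,q).$$

This proves the claim for positive pairs. A pair with equal supports and a suitable positive pair are post-processings of each other, so the claim holds for it too. If the supports differ, then $J=\infty$. Mixing both distributions with the uniform one at rate $\eta$ is a post-processing, and the resulting value of $J$ tends to infinity as $\eta\to0$. So $S=\infty$ as well. The last statement of the theorem follows from the exchangeability of $(Z,Z')$.\qed
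\end{proof}

\end{document}
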